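\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,fullpage,enumerate}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{observation}[defn]{Observation}

\def\epsilon{\varepsilon}
\newcommand{\dtv}{\mathrm{d}_\mathrm{TV}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\scan}{\mathcal{M}_{\rightarrow}}
\newcommand{\Pk}{P^{[k]}}
\newcommand{\Rk}{R^{[k]}}
\newcommand{\Tk}{\Theta_k}
\newcommand{\cTk}{\overline{\Theta}_k}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\zk}{\hat z_k}

\begin{document}

\title{Averaged Dobrushin Conditions for Systematic Scan\\ with Block Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pedersen proved that systematic scan with block updates mixes in $O(\log n)$
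scans when the influence on each site is less than one under \emph{every} block
containing it. He also gave an example in which the \emph{average} influence
over these blocks is less than one and the scan does not mix. We show that, for
non-degenerate spin systems and scans on graphs of bounded degree, the average is
enough. If it is less than one for heat-bath or other reversible local updates,
then every scan order mixes in $O(\log n)$ scans. For non-reversible updates we
obtain $O(\log^2 n)$ scans. The same holds for any weighted $\ell^p$ norm of the
averaged influence matrix, with weights that may vary exponentially across the
graph. We assume nothing about influences after spins have been pinned, and
nothing about the growth of the graph. As an application we prove $O(\log n)$
mixing for the lattice Ising model in a non-zero field, at any temperature, with
arbitrary weak bonds of bounded degree added.
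\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{spin system} places one of finitely many spins on each site of a graph,
with a probability that is a product of local factors. Proper colourings,
independent sets and the Ising model are the standard examples. To sample from
such a system one usually runs a Markov chain that resamples a small set of
sites, called a \emph{block}, at each step. A \emph{random update} chain picks
the block at random. A \emph{systematic scan} goes through a fixed list of blocks
again and again, and one pass through the list is a \emph{scan}. We ask how many
scans are needed.

The classical answers bound the \emph{influence} of one site on another.
Dobrushin~\cite{D} required the total influence on each site to be small, and
Dobrushin and Shlosman~\cite{DS} the total influence of each site. For single
site updates, Dyer, Goldberg and Jerrum~\cite{DGJ08,DGJ09} and
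Hayes~\cite{Hayes} showed that these conditions, and others given by norms of the
influence matrix, imply rapid mixing of systematic scan.

With larger blocks a site may lie deep inside one block and at the edge of
another. Weitz~\cite{Weitz} showed that for random updates it suffices to bound
the influence on a site \emph{on average} over the blocks that contain it. For
systematic scan, Pedersen~\cite{Ped} needed a bound for \emph{each} of these
blocks. This is a much stronger requirement. Enlarging the blocks may drive the
average to zero, while a corner site remains as exposed as before. Pedersen also
showed that the average is not sufficient for arbitrary update rules: in his
example one spin is carried around a cycle for ever. We show that this failure
disappears once each update has some chance of doing nothing and some chance of
making any legal single site change, as a heat-bath update does.

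Later work has approached systematic scan through entropy. The strongest general
result known to us is that of Blanca and Rafid~\cite{BR}. On graphs of bounded
degree, and under non-degeneracy assumptions similar to ours, they show that
approximate tensorisation of entropy implies $O(\log n)$ mixing of every single
site heat-bath scan. Tensorisation follows from Dobrushin's single site condition
(see Marton~\cite{Marton}) and, more generally, from spectral independence (Chen,
Liu and Vigoda~\cite{CLV}). Blanca et al.~\cite{BCC} and Liu~\cite{Liu} obtain
spectral independence from a contractive coupling. However, the coupling must
contract after \emph{every pinning}, that is, after the spins on an arbitrary set
of sites have been fixed. Weitz's condition gives no such guarantee, and
Section~\ref{sec:comparison} shows that it does not imply spectral independence.
Caputo, M\"unch and Salez~\cite{CMS} and Caputo and Salez~\cite{CS} derive entropy
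decay without pinnings, but they need a second coupling with an almost sure bound
on distances. For general Markov chains contraction alone does not give entropy
decay at the same rate~\cite{Munch}. Finally, the general comparison of scans
with random updates by Gaitonde and Mossel~\cite{GM} loses a polynomial factor.

We now set up the notation, following~\cite{Ped} where possible. Let $G=(V,E)$
have $n$ sites and maximum degree at most $\Delta$, let $C=\{1,\dots,q\}$, and
let $\Omega^+=C^V$. The distribution to be sampled is
\[
\pi(x)\ \propto\ \prod_{i\in V}F_i(x_i)\prod_{\{i,j\}\in E}F_{ij}(x_i,x_j),
\]
where, for some $\beta>0$, each $F_i$ takes values in $[\beta,1]$ and each
$F_{ij}$ in $\{0\}\cup[\beta,1]$. The support $\Omega$ of $\pi$ is the set of
\emph{legal} configurations. We make two assumptions throughout.
\begin{enumerate}[({A}1)]
\item Whatever spins are given to the neighbours of a site $i$, there is a spin
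for $i$ that makes all the factors $F_{ij}$ positive.
\item Two legal configurations that agree off a set $U$ can be joined by a
sequence of legal configurations, changing one site of $U$ at a time.
\end{enumerate}
Both hold for systems without hard constraints, for the hard-core model, and for
proper colourings with $q\ge\Delta+2$.

Let $\Theta_1,\dots,\Theta_m$ be non-empty blocks that cover $V$, and let $\cTk$
consist of $\Tk$ and its neighbours. Write $B(j)=\{k:j\in\Tk\}$ and
$b(j)=|B(j)|$. We assume that $b(j)\le b_{\max}$, and that any two sites of a
block are within distance $\ell$. A \emph{local update} of $\Tk$ is a transition
matrix $\Pk$ on $\Omega^+$ such that
\begin{enumerate}
\item only the spins in $\Tk$ can change,
\item the law of the new spins depends only on the old spins in $\cTk$, and
\item $\pi$ is invariant, so that in particular legal configurations stay legal.
\end{enumerate}
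The update is \emph{reversible} if $\pi(x)\Pk(x,y)=\pi(y)\Pk(y,x)$. It is
\emph{regular} if $\Pk(x,y)\ge\beta$ whenever $x$ and $y$ are legal and are either
equal or differ only at one site of $\Tk$. The \emph{heat-bath} update draws the
new spins with probability proportional to the product of the factors that
involve $\Tk$, which is possible by (A1). It is local and reversible, and it is
regular once $\beta$ has been decreased by a constant factor.

\begin{defn}
A \emph{regular scan} $\scan$ is a Markov chain on $\Omega$ with transition matrix
$P_\to=\prod_{k=1}^m\Pk$, where the $\Pk$ are regular local updates listed in any
order.
\end{defn}

For $0<\epsilon\le1/2$, the mixing time $\Mix(\scan,\epsilon)$ is the least $t$
such that $\dtv(P_\to^t(x,\cdot),\pi)\le\epsilon$ for all $x\in\Omega$.

Let $S_i$ be the set of pairs in $\Omega^+$ that agree off site $i$. For each such
pair fix a coupling $\Psi_k(x,y)$ of $\Pk(x,\cdot)$ and $\Pk(y,\cdot)$. For
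$j\in\Tk$ put
\[
\rho^k_{i,j}=\max_{(x,y)\in S_i}\Pr_{(x',y')\in\Psi_k(x,y)}(x'_j\ne y'_j),
\qquad\text{and let}\qquad
\bar\rho_{i,j}=\frac1{b(j)}\sum_{k\in B(j)}\rho^k_{i,j}.
\]
If $i\notin\cTk$ we write the same new spins in both copies, so that
$\rho^k_{i,j}=0$. Give the sites positive weights $w_i$ with $w_i\le\omega w_j$
for adjacent $i$ and $j$, where $\omega\ge1$. The parameters of Pedersen and of
Weitz are
\[
\alpha=\max_j\max_{k\in B(j)}\sum_i\frac{w_i}{w_j}\rho^k_{i,j}
\qquad\text{and}\qquad
\alpha_W=\max_j\sum_i\frac{w_i}{w_j}\bar\rho_{i,j}.
\]
Clearly $\alpha_W\le\alpha$. With unit weights, the main theorem of~\cite{Ped}
states that $\alpha<1$ implies mixing in $\log(n\epsilon^{-1})/(1-\alpha)$ scans.

More generally, for $1\le p\le\infty$ let $\alpha_p$ be the $\ell^p$ operator norm
of the matrix $M=(w_i\bar\rho_{i,j}/w_j)_{i,j}$. Then $\alpha_1=\alpha_W$, while
$\alpha_\infty$ measures the influence of a site and $\alpha_2$ is a block version
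of the parameter of Hayes. A \emph{constant} is a quantity that depends only on
$q,\Delta,\beta,\ell,b_{\max},\omega$ and a positive lower bound on $1-\alpha_p$.
Our main theorem is the following.

\begin{thm}\label{thm:main}
Suppose that some family of reversible local updates has $\alpha_W<1$, or more
generally $\alpha_p<1$ for some $p$. Then every regular scan satisfies
\[
\Mix(\scan,\epsilon)=O(\log(n\epsilon^{-1})).
\]
\end{thm}

The scan may use the family for which the condition was checked, if that family is
regular. It may equally use any other regular family, such as single site
heat-bath updates. The bound does not depend on $\max_iw_i/\min_iw_i$. Its order
cannot be improved in general, as lazy updates of independent spins show.
Reversibility can be dropped at the price of one more logarithm.

\begin{thm}\label{thm:nonrev}
Suppose that some family of local updates has $\alpha_p<1$ for some $p$. Then
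every regular scan satisfies
\[
\Mix(\scan,\epsilon)=O(\log^2(n\epsilon^{-1})).
\]
\end{thm}

We do not know whether this extra logarithm is necessary. Our gain over~\cite{Ped}
is in the influence condition and not in the constant: where Pedersen's theorem
applies, it gives a better constant and needs neither regularity, nor (A1) and
(A2), nor a bound on the degree.

In Section~\ref{sec:ising} we apply Theorem~\ref{thm:main} to the Ising model.
The sites form the torus $(\mathbb Z/N\mathbb Z)^d$ with nearest neighbour edges
$E_0$. We add an arbitrary set $E_1$ of further edges, at most $D$ at each site.
The spins are $\pm1$ and
\begin{equation}\label{eq:ising}
\pi(x)\ \propto\ \exp\Big(\lambda\sum_{\{i,j\}\in E_0}x_ix_j+h\sum_ix_i
+\sum_{\{i,j\}\in E_1}\lambda_{ij}x_ix_j\Big).
\end{equation}
Earlier $O(\log n)$ bounds for scans on lattices use Dobrushin conditions, strong
spatial mixing, spectral independence or monotonicity; see~\cite{BCSV,BR}. Here
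the added edges may destroy both monotonicity and the polynomial growth of the
graph, and spectral independence can fail even without them.

\begin{thm}\label{thm:ising}
Fix $d\ge1$, $D\ge0$, $\lambda>0$ and $h\ne0$. There are $\lambda_0>0$ and $N_0$
such that, if $N\ge N_0$ and $|\lambda_{ij}|\le\lambda_0$ on $E_1$, every regular
scan for \eqref{eq:ising} satisfies
$\Mix(\scan,\epsilon)=O(\log(n\epsilon^{-1}))$.
\end{thm}

Section~\ref{sec:comparison} compares the conditions. We show that $\alpha<1$, even
for non-reversible local updates, is a special case of the hypothesis of
Theorem~\ref{thm:main}. We also give an instance of Theorem~\ref{thm:ising} that is
not spectrally independent and in which no box can serve as a block for
Pedersen's unweighted condition.

\section{Bounding the Mixing Time by Entropy}\label{sec:mixing}

This section reduces Theorems~\ref{thm:main} and~\ref{thm:nonrev} to an inequality
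about $\pi$ alone. We write $X\lesssim Y$ if $X\le cY$ for a constant $c$. A
\emph{density} is a function $f\ge0$ on $\Omega$ with $\E_\pi f=1$. Expectation
under the distribution $f\pi$ is written $\E_f$, and $H(f)=\E_f\log f$ is the
relative entropy. Recall that $H(f)\ge\E_f\varphi$ whenever $\E_\pi e^\varphi=1$.

For $U\subseteq V$ and a function $F$ on $\Omega$, let $\osc_UF(x)$ be the largest
value of $|F(y)-F(x)|$ over legal $y$ that agree with $x$ off $U$. Put
\[
J_U(f)=\E_\pi\big(\osc_U\sqrt f\big)^2,\qquad J_i=J_{\{i\}},\qquad
J(f)=\sum_{i\in V}J_i(f).
\]
Thus $H$ measures the distance from equilibrium and $J$ measures the part of it
that single site changes can detect. The following lemma, proved in
Section~\ref{sec:entropy}, is the heart of the paper. Its first part is a
logarithmic Sobolev inequality.

\begin{lem}\label{lem:key}
Suppose that a family of local updates has $\alpha_p<1$, and let $f$ be a density.
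\begin{enumerate}[(i)]
\item If the updates are reversible then $H(f)\lesssim J(f)$.
\item In all cases $H(f)\lesssim(1+\Lambda)J(f)+ne^{-\Lambda}$ for every
$\Lambda\ge0$.
\end{enumerate}
\end{lem}

We record two consequences of the product form of $\pi$. First, if legal $x$ and
$y$ agree off $U$ then
\begin{equation}\label{eq:ratio}
\pi(x)\le\beta^{-(\Delta+1)|U|}\pi(y).
\end{equation}
Second, the time reversal $\Rk(x,x')=\pi(x')\Pk(x',x)/\pi(x)$ of a local update is
again local on $\Omega$. Indeed, let legal $x$ and $y$ agree on $\cTk$, and obtain
$x'$ and $y'$ from them by writing the same spins on $\Tk$. Then
$\pi(x')/\pi(x)=\pi(y')/\pi(y)$ and $\Pk(x',x)=\Pk(y',y)$, so
$\Rk(x,x')=\Rk(y,y')$.

\begin{lem}\label{lem:osc}
If $|U|$ is bounded by a constant then $J_U(f)\lesssim\sum_{i\in U}J_i(f)$.
\end{lem}
\begin{proof}
Divide $\Omega$ into classes of configurations that agree off $U$. A class $A$ has
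at most $q^{|U|}$ members, and by (A2) any two are joined by a self-avoiding path
in $A$. By Cauchy--Schwarz, every $x\in A$ satisfies
\[
\big(\osc_U\sqrt f(x)\big)^2\le q^{|U|}\sum_{y\in A}\sum_{i\in U}
\big(\osc_i\sqrt f(y)\big)^2.
\]
Multiply by $\pi(x)$, use \eqref{eq:ratio}, and sum over $x$.
\end{proof}

The next lemma shows that a scan uses up entropy. It adapts the peeling argument
of Blanca and Rafid~\cite{BR} from single site heat-bath updates to regular block
updates.

\begin{lem}\label{lem:scan}
If one regular scan takes the density $f$ to the density $f'$, then
$J(f')\lesssim H(f)-H(f')$.
\end{lem}
\begin{proof}
Let $f_0=f$ and $f_k=\Rk f_{k-1}$, so that $f_k$ is the density after $k$ updates
and $f_m=f'$. The drop $D_k=H(f_{k-1})-H(f_k)$ equals the relative entropy of the
distribution $\pi(x)\Pk(x,y)f_{k-1}(x)$ on pairs with respect to the distribution
$\pi(x)\Pk(x,y)f_k(y)$. Relative entropy dominates the squared Hellinger distance,
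so
\begin{equation}\label{eq:hell}
D_k\ge\sum_{x,y}\pi(x)\Pk(x,y)\Big(\sqrt{f_{k-1}(x)}-\sqrt{f_k(y)}\Big)^2.
\end{equation}
Fix a site $i$. We describe the effect of update $k$ on $J_i$ in three cases.
\begin{itemize}
\item $i\in\Tk$. By regularity, the term $y=x$ and all legal $y$ that differ from
$x$ only at $i$ have $\Pk(x,y)\ge\beta$. Comparing both $\sqrt{f_k(x)}$ and
$\sqrt{f_k(y)}$ with $\sqrt{f_{k-1}(x)}$ gives $J_i(f_k)\le2D_k/\beta$.
\item $i\in\cTk\setminus\Tk$. The terms $y=x$ in \eqref{eq:hell} give
$\E_\pi(\sqrt{f_k}-\sqrt{f_{k-1}})^2\le D_k/\beta$. The map
$F\mapsto(\E_\pi(\osc_iF)^2)^{1/2}$ is a seminorm, and by \eqref{eq:ratio} it is at
most a constant times $(\E_\pi F^2)^{1/2}$. Hence
$J_i(f_k)^{1/2}\le J_i(f_{k-1})^{1/2}+cD_k^{1/2}$.
\item $i\notin\cTk$. Let legal $x$ and $y$ differ only at $i$. Locality of $\Rk$
and the triangle inequality in $L^2(\Rk(x,\cdot))$ give
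\[
\Big(\sqrt{f_k(x)}-\sqrt{f_k(y)}\Big)^2
\le\sum_{x'}\Rk(x,x')\big(\osc_i\sqrt{f_{k-1}}(x')\big)^2.
\]
Since $\Rk$ preserves $\pi$, we get $J_i(f_k)\le J_i(f_{k-1})$.
\end{itemize}
Start from the last block that contains $i$. At most $(\Delta+1)b_{\max}$ blocks
have $i\in\cTk$, so $J_i(f')\lesssim\sum_{k:i\in\cTk}D_k$. Now sum over $i$, using
$|\cTk|\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:nonrev}]
Let $H_t$ be the relative entropy after $t$ scans from a legal configuration. By
\eqref{eq:ratio} with $U=V$ we have $H_0\lesssim n$. By Pinsker's inequality it is
enough to reach $H_t\le2\epsilon^2$.

In the reversible case, Lemmas~\ref{lem:key}(i) and~\ref{lem:scan} give
$H_t\le c(H_{t-1}-H_t)$. Each scan therefore multiplies the entropy by at most
$c/(1+c)$, which proves Theorem~\ref{thm:main}.

In general, Lemma~\ref{lem:key}(ii) with a suitable
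$\Lambda=O(\log(n\epsilon^{-1}))$ gives $H_t\le A(H_{t-1}-H_t)+\epsilon^2$, where
$A=O(\log(n\epsilon^{-1}))$. Hence
$H_t-\epsilon^2\le\frac A{1+A}(H_{t-1}-\epsilon^2)$, which proves
Theorem~\ref{thm:nonrev}.
\end{proof}

\section{From Averaged Influence to Entropy}\label{sec:entropy}

In this section we prove Lemma~\ref{lem:key}. The blocks and updates are now those
of its hypothesis. Both sides of its inequalities are continuous in $f$, so we
consider only positive densities.

\subsection{Overview of the Projections}

We remove the entropy of $f$ in stages. Each stage replaces the current density by
a nearby one whose logarithm is Lipschitz, and the Lipschitz constant shrinks from
stage to stage. The entropy removed is bounded by a transport cost. The couplings
show that this cost is paid for by a fall in a quantity comparable to $J$, and
these falls telescope.

The main difficulty is that a bound on the influence \emph{on} a site gives
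contraction only in a very uneven metric. Suppose, for example, that in a complete
ternary tree with single site blocks each site has influence $1/2$ on each child,
and there are no other influences. Then $\alpha_W=1/2$, but a weighted Hamming
distance contracted by this matrix must weigh the root at least
$(3/2)^{\text{depth}}$ times as much as some leaf. So at a typical stage some sites
are too heavy for the telescoping estimate. We show that the resulting errors are
concentrated near one value of the weight, and that the errors of different stages
barely interact.

Several ingredients come from elsewhere. The projection below is the one that
defines the divergence of Dupuis and Mao~\cite{DM}. The variational bounds in
Lemma~\ref{lem:block} are of Donsker--Varadhan type~\cite{DV}. Applying couplings
to a Lipschitz log-density is an idea of~\cite{CMS,CS}, and passing from a matrix
norm to a positive vector of weights is as in~\cite{DGJ09}.

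\begin{lem}\label{lem:weights}
We may assume that the updates are regular, with a smaller constant in place of
$\beta$, and that there are constants $\gamma<1$ and $K\ge1$ and numbers $v_i>0$
such that
\begin{equation}\label{eq:v}
\sum_k\sum_{j\in\Tk}\rho^k_{i,j}v_j\le\gamma\,b(i)v_i\quad\text{for all }i,
\end{equation}
and $|\log v_i-\log v_j|\le K$ whenever $i$ and $j$ are within distance $\ell+1$.
\end{lem}
\begin{proof}
Let $A$ be the $0$--$1$ matrix of pairs of sites within distance $\ell+1$. Its row
and column sums are bounded by a constant, and hence so is $\|A\|_p$. Choose
constants $\tau\in(0,1)$ and $\gamma<1$ such that $M'=M+\tau\omega^{\ell+1}A$ has
$\|M'\|_p<\gamma$.

Modify each update so that with probability $\tau$ it makes a heat-bath move
instead. It becomes regular, and it stays reversible if it was reversible. We make
the same choice of move in both copies of the coupling. Then $\rho^k_{i,j}$ grows
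by at most $\tau$, and only for $i\in\cTk$. So the new matrix $M$ is entrywise at
most $M'$.

The vector $\tilde v=\sum_{t\ge0}(M'/\gamma)^t\one$ is positive and satisfies
$M'\tilde v\le\gamma\tilde v$. In particular $\tau\tilde v_j\le\tilde v_i$ whenever
$A_{ij}=1$. Put $v_i=\tilde v_i/(b(i)w_i)$. The left side of \eqref{eq:v} is
$w_i^{-1}(M\tilde v)_i\le\gamma b(i)v_i$, and we can take
$K=1+\log(b_{\max}\omega^{\ell+1}/\tau)$.
\end{proof}

Call $z_i=\log v_i$ the \emph{height} of site $i$, and let
$\zk=\max_{j\in\Tk}z_j$. Then $|z_i-\zk|\le K$ for $i\in\cTk$. For a \emph{level}
$s\in\mathbb R$ define
\[
a_i=e^{z_i-s},\qquad d_s(x,y)=\sum_{i:\,x_i\ne y_i}a_i .
\]
Let $\mathcal L_s$ be the set of functions $\varphi$ on $\Omega$ with
$|\varphi(x)-\varphi(y)|\le d_s(x,y)$ for all $x$ and $y$.

\begin{lem}\label{lem:proj}
Let $f$ be a positive density and $s$ a level. The expression
$\E_f\varphi-\log\E_\pi e^\varphi$ has a maximiser $\varphi$ over $\mathcal L_s$ for
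which $g=e^\varphi$ is a density. There is a coupling $(X,Y)$ of $f\pi$ and $g\pi$
such that, almost surely,
\begin{equation}\label{eq:tight}
\varphi(X)-\varphi(Y)=d_s(X,Y).
\end{equation}
\end{lem}
\begin{proof}
Adding a number to $\varphi$ does not change the expression, and the set of
$\varphi\in\mathcal L_s$ with $\E_\pi e^\varphi=1$ is compact. So the maximiser
exists. Differentiating along the segment from $\varphi$ to any
$\varphi'\in\mathcal L_s$ gives
$\E_f\varphi'-\E_g\varphi'\le\E_f\varphi-\E_g\varphi$. By Kantorovich--Rubinstein
duality there is therefore a coupling with
$\E\,d_s(X,Y)=\E[\varphi(X)-\varphi(Y)]$. Since
$\varphi(X)-\varphi(Y)\le d_s(X,Y)$, equality holds almost surely.
\end{proof}

We call $g$ the \emph{projection} of $f$ at level $s$, and we write
\[
\xi_i=\Pr(X_i\ne Y_i),\qquad W_i=a_i\xi_i,\qquad W=\sum_iW_i .
\]
The total $W=\E\,d_s(X,Y)$ is the \emph{cost} of the projection. Since $\varphi$
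takes a non-negative and a non-positive value, $|\varphi|\le\sum_ie^{z_i-s}$.

The quantity that will telescope is $I(f)=\sum_kI_k(f)$, where
\[
I_k(f)=\frac12\sum_{x,x'}\pi(x)\Pk(x,x')\frac{(f(x')-f(x))^2}{f(x')+f(x)} .
\]
The fraction lies between $(\sqrt{f(x')}-\sqrt{f(x)})^2$ and twice this value. So
Lemma~\ref{lem:osc} and regularity give
\begin{equation}\label{eq:IJ}
I_k(f)\le J_{\Tk}(f)\lesssim\sum_{i\in\Tk}J_i(f)\lesssim I_k(f).
\end{equation}
In particular $I(f)\lesssim J(f)$.

\subsection{Details of One Projection}

Throughout this subsection $g=e^\varphi$ is the projection of $f$ at level $s$. We
first show that heavy sites contribute little to the cost.

\begin{lem}\label{lem:heavy}
For every site $i$,
\[
W_i\lesssim e^{s-z_i}\sum_{k:\,i\in\cTk}I_k(g).
\]
\end{lem}
\begin{proof}
Let $(x,y)$ be a possible value of $(X,Y)$ with $x_i\ne y_i$, and let $U$ be the
set of neighbours of $i$ at which $x$ and $y$ differ. Starting from $y$, give site
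$i$ the spin $x_i$. Then visit the sites of $U$ in turn and, using (A1), give each
a spin compatible with the current spins of its neighbours. Call the result $y'$.

The configuration $y'$ is legal. An edge that meets $U$ is satisfied when its last
endpoint in $U$ is visited. Any other edge at $i$ carries the same spins as in $x$,
and the remaining edges carry the same spins as in $y$.

The sites of $U$ were already disagreements, so $d_s(x,y')\le d_s(x,y)-a_i$. By
\eqref{eq:tight},
\[
\varphi(y')\ge\varphi(x)-d_s(x,y')\ge\varphi(y)+a_i .
\]
Let $U_i$ consist of $i$ and all its neighbours. We have shown that
\[
\osc_{U_i}\sqrt g(y)\ge(e^{a_i/2}-1)\sqrt{g(y)}\ge\tfrac12a_i\sqrt{g(y)}.
\]
The probability $\xi_i$ is at most the sum of $\pi(y)g(y)$ over all $y$ that arise
in this way. Hence $\xi_i\le4a_i^{-2}J_{U_i}(g)$. Each site of $U_i$ lies in some
block, and that block has $i\in\cTk$. The lemma now follows from
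Lemma~\ref{lem:osc} and \eqref{eq:IJ}.
\end{proof}

Let $\kappa=(1-\gamma)/2$, and fix a constant $0<\delta\le1/4$ so small that
\begin{equation}\label{eq:delta}
(1-\delta)e^{-\delta}-(1+\delta)e^{\delta}\gamma\ge\kappa .
\end{equation}
For each block put
\[
\sigma_k=\sum_{j\in\Tk}a_j,\qquad \overline W_k=\sum_{i\in\cTk}W_i,\qquad
\Gamma_k=(1+\delta)\sum_i\xi_i\sum_{j\in\Tk}\rho^k_{i,j}a_j
-(1-\delta)\sum_{j\in\Tk}W_j .
\]
Apart from the factors $1\pm\delta$, the number $\Gamma_k$ bounds the expected
change in $d_s(X,Y)$ when $\Tk$ is updated. The $a_i$ with $i\in\cTk$ are within a
constant factor of each other, so $|\Gamma_k|\lesssim\overline W_k$.

\begin{lem}\label{lem:block}
There is a constant $c$ such that every block satisfies the following.
\begin{enumerate}[(i)]
\item $I_k(g)\le I_k(f)+c\,\overline W_k$.
\item If $\Pk$ is reversible and $\sigma_k\le\delta/2$, then
$I_k(g)\le I_k(f)+\Gamma_k$.
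\item $\frac12I_k(g)\le c(1+\sigma_k)I_k(f)+\Gamma_k$.
\end{enumerate}
\end{lem}
\begin{proof}
We begin with an estimate common to all three parts. Write
$u=u(x,x')=\varphi(x')-\varphi(x)$. Let $P$ be a transition matrix on $\Omega$ that
changes only $\Tk$. Let $\psi$ be a function with $0\le c_-\le\psi'\le c_+$ on
$[-\sigma_k,\sigma_k]$, and put
\[
\Phi(x)=\sum_{x'}P(x,x')\,\psi(u(x,x')).
\]
Given $(X,Y)$, draw $(X',Y')$ from a coupling of $P(X,\cdot)$ and $P(Y,\cdot)$.
Both $u(X,X')$ and $u(Y,Y')$ lie in $[-\sigma_k,\sigma_k]$, and by \eqref{eq:tight}
\[
u(X,X')-u(Y,Y')\le d_s(X',Y')-d_s(X,Y)
=\sum_{j\in\Tk}a_j\one_{X'_j\ne Y'_j}-\sum_{j\in\Tk}a_j\one_{X_j\ne Y_j}.
\]
The mean value theorem therefore gives
\begin{equation}\label{eq:mvt}
\E_f\Phi-\E_g\Phi\le c_+\sum_{j\in\Tk}a_j\Pr(X'_j\ne Y'_j)-c_-\sum_{j\in\Tk}W_j .
\end{equation}
When $P=\Pk$ we use path coupling~\cite{BD}. That is, we join $X$ to $Y$ in
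$\Omega^+$ by changing one disagreeing site at a time, and compose the couplings
$\Psi_k$ along this path. Then $\Pr(X'_j\ne Y'_j)\le\sum_i\xi_i\rho^k_{i,j}$, and so
\begin{equation}\label{eq:gamma}
\E_f\Phi-\E_g\Phi\le\Gamma_k\qquad\text{if }P=\Pk\text{ and }c_\pm=1\pm\delta.
\end{equation}

\emph{Parts (i) and (ii).} Take $P=(\Pk+\Rk)/2$. Then $\pi(x)P(x,x')$ is symmetric,
and replacing $\Pk$ by $P$ does not change $I_k$. Take $\psi(u)=2\chi+\chi^2$, where
$\chi=\tanh(u/2)$. Its derivative is $(1+\chi)(1-\chi^2)$, so $0\le\psi'\le2$ and
$|\psi'(u)-1|\le2|u|$. Completing the square shows that
\[
\frac{(f(x')-f(x))^2}{f(x')+f(x)}\ge2\chi\,(f(x')-f(x))-\chi^2(f(x')+f(x)).
\]
Equality holds when $f$ is replaced by $g$, because
$\chi=(g(x')-g(x))/(g(x')+g(x))$. Sum against $\frac12\pi(x)P(x,x')$, noting that
$\chi$ changes sign when $x$ and $x'$ are exchanged. This gives
$I_k(f)\ge-\E_f\Phi$ and $I_k(g)=-\E_g\Phi$. Hence
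\[
I_k(g)-I_k(f)\le\E_f\Phi-\E_g\Phi .
\]
If $\Pk$ is reversible then $P=\Pk$, and (ii) follows from \eqref{eq:gamma}. For
(i), recall that $P$ is local. We can therefore write the same new spins in both
copies whenever $X$ and $Y$ agree on $\cTk$. By \eqref{eq:mvt} with $c_-=0$ and
$c_+=2$, the difference is at most
$2\sigma_k\sum_{i\in\cTk}\xi_i\lesssim\overline W_k$.

\emph{Part (iii).} Take $P=\Pk$ and $\psi(u)=u+\theta u^2$, where
$\theta=\delta/(2+2\sigma_k)$. Then \eqref{eq:gamma} applies. Let
$Q(x,x')=\pi(x)\Pk(x,x')$, and note that both marginals of $Q$ are $\pi$.

Let $f_*(x)$ be the least value of $f$ over legal configurations that agree with
$x$ off $\Tk$. Since $f_*(x)=f_*(x')$ on the support of $Q$, we have
$\sum Qf_*(x)u=0$. Maximising a quadratic in $u$ then gives
\[
-\E_f\Phi=\sum Q\big[-(f(x)-f_*(x))u-\theta f(x)u^2\big]
\le\E_\pi\frac{(f-f_*)^2}{4\theta f}
\le\frac1\theta\E_\pi\big(\sqrt f-\sqrt{f_*}\big)^2 .
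\]
The right side is at most $J_{\Tk}(f)/\theta$, which is
$\lesssim(1+\sigma_k)I_k(f)$ by \eqref{eq:IJ}.

For $g$ we use $\sum Qg(x)(e^u-1)=\sum Q(g(x')-g(x))=0$. For all real $u$, the number
$e^u-1-u$ is at least $u^2/(2+|u|)$ and at least $(e^{u/2}-1)^2$. Also
$\theta(2+\sigma_k)\le1/2$. Therefore
\[
-\E_g\Phi=\sum Qg(x)\big(e^u-1-u-\theta u^2\big)
\ge\frac12\sum Q\big(\sqrt{g(x')}-\sqrt{g(x)}\big)^2\ge\frac12I_k(g).
\]
Combining the last two displays with \eqref{eq:gamma} proves (iii).
\end{proof}

We now add up over the blocks, with coefficients that vary slowly with height. Let
$\eta=\delta/K$, so that $\eta\le1/4$. A \emph{taper} is a positive function $r$ on
$\mathbb R$ with $|\log r(z)-\log r(z')|\le\eta|z-z'|$. Write
\[
I^r(f)=\sum_kr(\zk)I_k(f),\qquad W^r=\sum_ir(z_i)W_i .
\]

\begin{lem}\label{lem:step}
There are constants $c_1$ and $c_2$ such that, for every level $s$ and taper $r$,
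\begin{equation}\label{eq:rough}
I^r(g)+W^r\le c_1I^r(f).
\end{equation}
If the updates are reversible then also
\begin{equation}\label{eq:sharp}
I^r(g)+\kappa W^r\le I^r(f)+c_2\sum_kr(\zk)\,e^{-|\zk-s|}I_k(g).
\end{equation}
\end{lem}
\begin{proof}
If $i\in\cTk$ then $r(\zk)$ and $r(z_i)$ differ by a factor of at most $e^\delta$.
Collecting the coefficient of each $\xi_i$, and using \eqref{eq:v} and
\eqref{eq:delta}, we find
\begin{equation}\label{eq:drift}
\sum_kr(\zk)\Gamma_k
\le\sum_ir(z_i)b(i)W_i\big[(1+\delta)e^\delta\gamma-(1-\delta)e^{-\delta}\big]
\le-\kappa W^r .
\end{equation}
Given a real number $T$, call a block \emph{high} if $\zk>s+T$ and \emph{low}
otherwise. For high blocks we use Lemma~\ref{lem:block}(i) in the form
\begin{equation}\label{eq:high}
I_k(g)\le I_k(f)+\Gamma_k+c\,\overline W_k ,
\end{equation}
which holds with a larger $c$ because $|\Gamma_k|\lesssim\overline W_k$. Each site
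lies in $\cTk$ for boundedly many $k$, so Lemma~\ref{lem:heavy} gives
\begin{equation}\label{eq:err}
\sum_{k\text{ high}}r(\zk)\overline W_k
\lesssim\sum_{i:\,z_i>s+T-K}r(z_i)W_i
\lesssim\sum_{k:\,\zk>s+T-2K}r(\zk)\,e^{s-\zk}I_k(g).
\end{equation}
The constants here do not depend on $T$.

To prove \eqref{eq:rough}, use Lemma~\ref{lem:block}(iii) for the low blocks, which
have $\sigma_k\lesssim e^T$. Summing, and applying \eqref{eq:drift} and
\eqref{eq:err}, gives
\[
\tfrac12I^r(g)+\kappa W^r\le c'(1+e^T)I^r(f)+c'e^{-T}I^r(g)
\]
with $c'$ independent of $T$. Choose the constant $T$ so that $c'e^{-T}\le1/4$.

To prove \eqref{eq:sharp}, choose instead a negative constant $T$ such that all low
blocks have $\sigma_k\le\delta/2$, and use Lemma~\ref{lem:block}(ii) for them. Sum
as before. For this $T$, every block in the last sum of \eqref{eq:err} has
$e^{s-\zk}\lesssim e^{-|\zk-s|}$.
\end{proof}

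\subsection{Summing over the Levels}

\begin{proof}[Proof of Lemma~\ref{lem:key}(i)]
Fix a constant $L\ge1$ such that
\begin{equation}\label{eq:L}
c_1c_2\sum_{j\ge1}e^{-\eta Lj}\le\tfrac12 .
\end{equation}
Choose $s_0$ so negative that $\log f\in\mathcal L_{s_0}$, and put $s_t=s_0+tL$. Let
$f_0=f$. For $t\ge1$ let $f_t$ be the projection of $f_{t-1}$ at level $s_t$, and
let $W(t)$ be its cost.

We have $\log f_{t-1}\in\mathcal L_{s_{t-1}}$ and $d_{s_{t-1}}=e^Ld_{s_t}$. Using the
coupling of Lemma~\ref{lem:proj},
\[
H(f_{t-1})-H(f_t)\le\E_{f_{t-1}}\log f_{t-1}-\E_{f_t}\log f_{t-1}\le e^LW(t).
\]
Also $H(f_t)\le\sum_ie^{z_i-s_t}\to0$. Hence
\begin{equation}\label{eq:HW}
H(f)\le e^L\sum_{t\ge1}W(t).
\end{equation}

Define tapers $r_t(z)=e^{-\eta|z-s_t|}$, and put $B_t=I^{r_t}(f_t)$. With the taper
$r=1$, inequality \eqref{eq:sharp} gives
$I(f_t)+\kappa W(t)\le I(f_{t-1})+c_2B_t$. This telescopes to
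\begin{equation}\label{eq:tele}
\kappa\sum_{t\ge1}W(t)\le I(f)+c_2\sum_{t\ge1}B_t .
\end{equation}

It remains to bound the errors $B_t$. For $1\le t'<t$ and every $z$, the triangle
inequality and $\eta\le1/2$ give
\[
r_t(z)\,e^{-|z-s_{t'}|}\le e^{-\eta L(t-t')}\,r_{t'}(z).
\]
So \eqref{eq:sharp}, applied at stage $t'$ with the taper $r_t$, yields
\[
I^{r_t}(f_{t'})\le I^{r_t}(f_{t'-1})+c_2e^{-\eta L(t-t')}B_{t'} .
\]
Apply \eqref{eq:rough} at stage $t$, and then this inequality for
$t'=t-1,\dots,1$:
\[
B_t\le c_1I^{r_t}(f_{t-1})
\le c_1I^{r_t}(f)+c_1c_2\sum_{1\le t'<t}e^{-\eta L(t-t')}B_{t'} .
\]
Sum over $1\le t\le t_*$. By \eqref{eq:L} the last terms add up to at most half of
$\sum_{t\le t_*}B_t$. Since $\sum_tr_t(z)\lesssim1$ uniformly in $z$, we obtain
\[
\sum_{t\le t_*}B_t\le2c_1\sum_{t\ge1}I^{r_t}(f)\lesssim I(f).
\]
Let $t_*\to\infty$. Together with \eqref{eq:HW} and \eqref{eq:tele}, this gives
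$H(f)\lesssim I(f)\lesssim J(f)$.
\end{proof}

Without reversibility we have no telescoping inequality, so we project $f$ itself
at every level.

\begin{proof}[Proof of Lemma~\ref{lem:key}(ii)]
For each integer $s$ let $g_s=e^{\varphi_s}$ be the projection of $f$ at level $s$,
and let $W(s)$ be its cost. Let $\mathcal H(s)=\E_f\varphi_s$ be the maximum in
Lemma~\ref{lem:proj}. By \eqref{eq:tight}, $\mathcal H(s)=H(g_s)+W(s)$. Since
$d_{s-1}=e\,d_s$,
\[
\mathcal H(s-1)\le\E_{g_s}\varphi_{s-1}+eW(s)\le H(g_s)+eW(s)
\le\mathcal H(s)+eW(s).
\]
Now $\mathcal H(s)\to0$ as $s\to\infty$, and $\mathcal H(s)=H(f)$ as soon as
$\log f\in\mathcal L_s$. Hence $H(f)\le e\sum_{s\in\mathbb Z}W(s)$.

Let $r_s(z)=\exp(-\eta\,\mathrm{dist}(z,[s-\Lambda,s]))$, which is a taper. We split
$W(s)$ according to the heights of the sites.
\begin{itemize}
\item Sites with $s-\Lambda\le z_i\le s$ contribute at most $W^{r_s}$, which is
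$\lesssim I^{r_s}(f)$ by \eqref{eq:rough}.
\item Sites with $z_i>s$ have $e^{s-z_i}\le r_s(z_i)$. By Lemma~\ref{lem:heavy} and
\eqref{eq:rough} they contribute $\lesssim I^{r_s}(g_s)\lesssim I^{r_s}(f)$.
\item A site with $z_i<s-\Lambda$ contributes at most $e^{z_i-s}$. Summed over all
such $s$, this is at most $2e^{-\Lambda}$.
\end{itemize}
Finally $\sum_sr_s(z)\lesssim1+\Lambda$ for every $z$. Therefore
$H(f)\lesssim(1+\Lambda)I(f)+ne^{-\Lambda}$, and $I(f)\lesssim J(f)$.
\end{proof}

\section{Application: The Ising Model with Weak Long Bonds}\label{sec:ising}

Here we prove Theorem~\ref{thm:ising}, using unit weights. In the continuous time
Glauber dynamics every site has a Poisson clock of rate one, and it makes a
heat-bath move whenever its clock rings. We couple all initial configurations
monotonically, by giving them the same clocks and the same uniform random number at
each ring.

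We need two published results about the model on $\mathbb Z^d$ with no added edges.
Ott~\cite{Ott} proved \emph{weak mixing} for all $\lambda>0$ and $h\ne0$: the mean
spins at the centre of a cube under plus and under minus boundary conditions differ
by an amount exponentially small in its side. Martinelli and
Olivieri~\cite[Theorem~3.1]{MO} proved that, for attractive systems, weak mixing
implies uniform exponential convergence of the dynamics on $\mathbb Z^d$. So if
$X^+$ and $X^-$ start from all plus and all minus, there are $c_3,c_4>0$ such that
\begin{equation}\label{eq:MO}
\Pr\big(X^+_t(0)\ne X^-_t(0)\big)\le c_3e^{-c_4t}\qquad\text{for all }t\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
The blocks are all translates of a cube of side $R$, and $N_0=R+2$. The update $\Pk$
runs the Glauber dynamics inside $\Tk$ for time $T\ge1$, with the other spins
frozen. It is local and reversible. We use the coupling just described, and we
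choose $T$, then $R$, then $\lambda_0$.

First suppose that all $\lambda_{ij}$ are zero, and regard $\cTk$ as a subset of
$\mathbb Z^d$. For $j\in\Tk$, let $A_j$ be the set of sites $i$ for which there is a
lattice path $i=i_0,i_1,\dots,i_r=j$, with $r\ge0$, such that the clocks of
$i_1,\dots,i_r$ ring in this order during $[0,T]$. The final spin at $j$ depends on
the initial configuration only through $A_j$. The probability that $A_j$ reaches
distance $r$ from $j$ is at most $(2dT)^r/r!$. This is at most $e^{-r}$ for
$r\ge r_0=\lceil15dT\rceil$. In particular $\E|A_j|^2\le c_5^2T^{2d}$, where $c_5$
depends only on $d$.

Let $\mathcal D_j$ be the event that the final spin at $j$ is not the same for all
initial configurations. Then $\rho^k_{i,j}\le\Pr(\{i\in A_j\}\cap\mathcal D_j)$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_i\rho^k_{i,j}\le\E\big[|A_j|\one_{\mathcal D_j}\big]
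\le c_5T^d\Pr(\mathcal D_j)^{1/2}.
\end{equation}
Suppose that $j$ is at distance at least $r_0$ from the complement of $\Tk$. On the
event $A_j\subseteq\Tk$, the dynamics in the block and the dynamics on $\mathbb Z^d$
give the same spin at $j$. By monotonicity and \eqref{eq:MO},
$\Pr(\mathcal D_j)\le c_3e^{-c_4T}+e^{-r_0}$. Choose $T$ so that \eqref{eq:cs} is at
most $1/4$ in this case.

The other blocks containing $j$ form a fraction at most $2dr_0/R$ of $B(j)$. For each
of them \eqref{eq:cs} is at most $c_5T^d$. Choose $R$ so that
$2dr_0c_5T^d/R\le1/4$. Then $\alpha_W\le1/2$.

Now restore the added edges. They change the probability of a plus in any single
site move by at most $D\lambda_0$. The expected number of moves in an update is
$R^dT$. So the runs with and without the added edges, from the same configuration,
coincide except with probability at most $R^dTD\lambda_0$. Hence $\rho^k_{i,j}$ grows
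by at most $2R^dTD\lambda_0$, and it remains zero outside the set $\cTk$ of at most
$(2d+D+1)R^d$ sites. For small enough $\lambda_0$ we have $\alpha_W\le3/4$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\section{A Comparison of the Conditions}\label{sec:comparison}

We finish by comparing Theorem~\ref{thm:main} with the two earlier routes to
$O(\log n)$ mixing. Some restriction on the scan is necessary, because the example
on the cycle in~\cite{Ped} has local updates with $\alpha_W=1/2$ and never mixes.
Those updates are not regular.

Pedersen's condition allows non-reversible updates, so $\alpha_W\le\alpha$ does not by
itself make it a special case of ours. The next lemma shows that it is one.

\begin{lem}\label{lem:special}
Suppose that a family of local updates has $\alpha<1$. Then there are local updates on
the same blocks that act on $\Omega$ as heat-bath updates, and whose parameter is at
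most $\alpha$. In particular the hypothesis of Theorem~\ref{thm:main} holds.
\end{lem}
\begin{proof}
Fix $k$. Let $A$ be the matrix with $A_{ij}=\rho^k_{i,j}$ for $j\in\Tk$ and
$A_{ij}=\one_{i=j}$ for $j\notin\Tk$. Path coupling, repeated $t$ times, gives
couplings for $(\Pk)^t$ whose influences are at most the entries of $A^t$. The row
vector $w$ satisfies $wA\le w$. So for $j\in\Tk$ and $t\ge1$,
\[
(wA^t)_j\le(wA)_j\le\alpha w_j .
\]
The restriction of $A$ to $\Tk\times\Tk$ has spectral radius at most $\alpha$. Hence two
copies that agree off $\Tk$ coalesce exponentially fast, and $(\Pk)^t(x,\cdot)$
converges to a limit that does not depend on the spins of $x$ in $\Tk$. The limit is a
local update. For legal $x$ it is the conditional distribution of $\pi$ given the spins
off $\Tk$, because that distribution is invariant under $\Pk$. A subsequential limit of
the couplings satisfies the required bound.
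\end{proof}

The converse direction fails in a concrete case. Recall that spectral independence asks
for a bound, uniform in $n$ and over all pinnings, on the largest eigenvalue of the
matrix of pairwise influences in the pinned distribution~\cite{BCC}.

\begin{observation}\label{obs:sep}
Take $d=10$, $\lambda=1/2$, $h=1$ and $E_1=\emptyset$ in \eqref{eq:ising}. For large $N$
the hypothesis of Theorem~\ref{thm:main} holds, but
\begin{enumerate}[(i)]
\item the system is not spectrally independent, and
\item with unit weights, $\alpha\ge1$ for all local updates and couplings whenever some
block is a box with sides at most $N-2$.
\end{enumerate}
\end{observation}
\begin{proof}
The hypothesis was verified in Section~\ref{sec:ising}.

For (i), pin to $-1$ all sites whose first coordinate is $\pm1$. The sites with first
coordinate $0$ then form an Ising model on a nine-dimensional torus with field
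$h-2\lambda=0$. In zero field the pairwise influence of $i$ on $j$ is the correlation
$\E[x_ix_j]$. By Griffiths' inequality these correlations dominate those of the planar
model with free boundary. That model has long range order, since $\lambda$ exceeds the
critical value $\frac12\log(1+\sqrt2)$. So the common row sum of the matrix, which is an
eigenvalue, is unbounded as $N\to\infty$.

For (ii), suppose that $\alpha<1$. By Lemma~\ref{lem:special} we may assume that the
updates are heat-bath. Let $j$ be a corner of the box. It has at least ten neighbours
outside the box; let $i$ be one of them. Given the spins outside the box, write the
probability that $j$ receives $+1$ as $(1+\tanh\phi)/2$.

Each site next to the box has exactly one neighbour in it. So raising one outside spin
increases $\phi$ by at most $2\lambda=1$, and raising $x_i$ increases it by exactly $1$.
If all outside spins are minus then $\phi\le h=1$, since at least half of the neighbours
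of $j$ are outside. If all of them except $x_i$ are plus then $\phi\ge h+8\lambda>1$, by
Griffiths' inequality. Raising the spins other than $x_i$ one at a time, we therefore
meet a boundary condition with $x_i=-1$ and $0\le\phi\le1$. Any coupling then has
\[
\rho^k_{i,j}\ge\tfrac12\big(\tanh(\phi+1)-\tanh\phi\big)
\ge\tfrac12(\tanh2-\tanh1)>\tfrac1{10}.
\]
Summing over ten choices of $i$ gives $\alpha>1$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCC} A.~Blanca, P.~Caputo, Z.~Chen, D.~Parisi, D.~\v Stefankovi\v c and
E.~Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy
factorization. arXiv:2103.07459, 2021.

\bibitem{BCSV} A.~Blanca, P.~Caputo, A.~Sinclair and E.~Vigoda. Spatial mixing and
non-local Markov chains. arXiv:1708.01513, 2017.

\bibitem{BR} A.~Blanca and M.~T.~Rafid. Optimal mixing of the systematic scan dynamics
via approximate tensorization of entropy. arXiv:2609.05750, 2026.

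\bibitem{BD} R.~Bubley and M.~Dyer. Path coupling: a technique for proving rapid mixing
in Markov chains. In \emph{Proc.\ FOCS}, 1997.

\bibitem{CMS} P.~Caputo, F.~M\"unch and J.~Salez. Entropy and curvature: beyond the
Peres--Tetali conjecture. arXiv:2401.17148, 2024.

\bibitem{CS} P.~Caputo and J.~Salez. Entropy factorization via curvature.
arXiv:2407.13457, 2024.

\bibitem{CLV} Z.~Chen, K.~Liu and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy
factorization via high-dimensional expansion. In \emph{Proc.\ STOC}, 2021.

\bibitem{D} R.~L.~Dobrushin. Prescribing a system of random variables by conditional
distributions. \emph{Theory Probab.\ Appl.} 15, 1970.

\bibitem{DS} R.~L.~Dobrushin and S.~B.~Shlosman. Constructive criterion for the
uniqueness of Gibbs field. In \emph{Statistical Physics and Dynamical Systems},
Birkh\"auser, 1985.

\bibitem{DV} M.~D.~Donsker and S.~R.~S.~Varadhan. Asymptotic evaluation of certain Markov
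process expectations for large time, I. \emph{Comm.\ Pure Appl.\ Math.} 28, 1975.

\bibitem{DM} P.~Dupuis and Y.~Mao. Formulation and properties of a divergence used to
compare probability measures without absolute continuity. \emph{ESAIM Control Optim.\
Calc.\ Var.} 28, 2022.

\bibitem{DGJ08} M.~Dyer, L.~A.~Goldberg and M.~Jerrum. Dobrushin conditions and
systematic scan. \emph{Combin.\ Probab.\ Comput.} 17, 2008.

\bibitem{DGJ09} M.~Dyer, L.~A.~Goldberg and M.~Jerrum. Matrix norms and rapid mixing for
spin systems. \emph{Ann.\ Appl.\ Probab.} 19, 2009.

\bibitem{GM} J.~Gaitonde and E.~Mossel. Comparison theorems for the mixing times of
systematic and random scan dynamics. arXiv:2410.11136, 2024.

\bibitem{Hayes} T.~P.~Hayes. A simple condition implying rapid mixing of single-site
dynamics on spin systems. In \emph{Proc.\ FOCS}, 2006.

\bibitem{Liu} K.~Liu. From coupling to spectral independence and blackbox comparison with
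the down-up walk. In \emph{Proc.\ APPROX/RANDOM}, 2021.

\bibitem{MO} F.~Martinelli and E.~Olivieri. Approach to equilibrium of Glauber dynamics
in the one phase region. I. The attractive case. \emph{Comm.\ Math.\ Phys.} 161, 1994.

\bibitem{Marton} K.~Marton. Logarithmic Sobolev inequalities in discrete product spaces.
\emph{Combin.\ Probab.\ Comput.} 28, 2019.

\bibitem{Munch} F.~M\"unch. Ollivier curvature, isoperimetry, concentration, and
log-Sobolev inequality. arXiv:2309.06493, 2023.

\bibitem{Ott} S.~Ott. Weak mixing and analyticity of the pressure in the Ising model.
\emph{Comm.\ Math.\ Phys.} 377, 2020.

\bibitem{Ped} K.~Pedersen. Dobrushin conditions for systematic scan with block dynamics.
arXiv:math/0703461, 2007.

\bibitem{Weitz} D.~Weitz. Combinatorial criteria for uniqueness of Gibbs measures.
\emph{Random Structures Algorithms} 27, 2005.

\end{thebibliography}

\end{document}
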